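\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Magnitude Scheduling Is Mirror Descent:\\ The Complexity of Petuum's Lasso Prioritizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can coordinate descent be made provably faster by visiting large coefficients more often? The Petuum platform samples Lasso coordinate $j$ with probability proportional to $w_j^2+\eta$, a rule that uses no gradients and no history. We show that this rule performs an implicit mirror descent. For $d$ coordinates, smoothness $\beta$, $\ell_1$ radius $R$ and accuracy $\epsilon$, write $\kappa=\beta R^2/\epsilon$. Uniform sampling needs $\Theta(d\kappa)$ updates in the worst case. With the right floor $\eta$, Petuum's rule needs $\widetilde O(\sqrt d\,\kappa+d\sqrt\kappa)$, and this is tight up to logarithms whenever $\kappa\ge d^{4/5}$. In particular, it reaches the accelerated error $\widetilde O(1/k^2)$ in $k\le\sqrt d$ passes, without momentum or long steps. Replacing the square by the absolute value lowers the first term to $\kappa\log d$, within a logarithm of the guarantee for greedy selection, and no function of the magnitude does better. By contrast, prioritizing each coordinate by its last step needs $\Omega(d\kappa)$ updates for every floor.
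\end{abstract}

\section{Introduction}

In a large sparse model, most coordinate updates change nothing. The Petuum platform of Xing et al.~\cite{petuum} therefore lets a scheduler direct work toward promising coordinates. Its Lasso program uses \emph{magnitude prioritization}: coordinate $j$ is proposed with probability proportional to $w_j^2+\eta$. The accompanying theorem \cite[Theorem 4]{petuum}, like that of \cite{strads}, concerns a different distribution, proportional to the squared size of the \emph{next step}, and covers a single iteration. The floor $\eta$ is introduced to keep all probabilities positive. What does magnitude prioritization achieve over a whole run, and is the square the right function to use?

There is reason to expect little. A large coefficient may already be optimal, while the coordinate that most needs work may sit at zero. Existing analyses do not resolve this. Uniform sampling needs $O(d\kappa)$ updates \cite{sst,nesterov}, and Shotgun parallelizes it \cite{shotgun}. Greedy (Gauss--Southwell) selection needs $O(\kappa)$ updates on smooth and $\ell_1$-regularized problems, but must find the largest of $d$ scores at each one \cite{dhillon,nutini,karimireddy}. Residual-weighted sampling also relies on current information about all coordinates \cite{perekrestenko,coleman}. Cheaper adaptive rules use past progress or gradient bounds \cite{acf,stich,salehi}; to our knowledge, their proved gains depend on the trajectory, and do not improve the worst-case power of $d$ or $\kappa$. Better powers of $\kappa$ come from changing the update. Momentum gives $O(d\sqrt\kappa)$ \cite{approx}, and long-step schedules give gradient descent the exponent $0.79$ \cite{silver}.

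We leave the update unchanged, and begin from the following observation. If coordinate $j$ is visited at rate $c(w_j)$, its mean motion is the gradient flow preconditioned by $c(w_j)$. This is a mirror descent flow \cite{ny} whose mirror map has second derivative $1/c$, and for Petuum's rule the map is a smoothed $\ell_1$ norm. Actual updates are not infinitesimal, but their second-order error can be charged to the decrease of the objective. This leads to four results: (1) a convergence bound for general priority functions, which gives Petuum's rule the complexity $\widetilde O(\sqrt d\,\kappa+d\sqrt\kappa)$ and extends to parallel execution; (2) a lower bound that matches its leading term for every priority function, and shows that the absolute value is optimal; (3) a construction showing that the term $d\sqrt\kappa$ is real, because under a small floor, fluctuations push useful coefficients back to zero; and (4) a proof that the last-step rule, Petuum's proposed proxy for the next step, has no worst-case advantage over uniform sampling.

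The closest ideas that we know of concern \emph{step sizes} proportional to magnitudes. These appear in exponentiated gradient \cite{kw}, proportionate adaptive filters \cite{pnlms}, and mirror descent interpretations of multiplicative updates \cite{ghai,amid}. The shrinking effect of noise in (3) has an analogue for diagonal linear networks \cite{pesme}. In our setting, the geometry comes entirely from how often each coordinate is visited.

\section{Preliminaries: On Updates and Their Cost}

We consider the regularized problem of \cite{petuum},
\[
\min_{w\in\RR^d}F(w)=f(w)+\sum_j r_j(w_j),
\]
where each $r_j$ is closed, proper and convex, and $f$ is convex and differentiable with
\begin{equation}\label{eq:smooth}
f(w+z)\le f(w)+z^\top\nabla f(w)+\tfrac\beta2\|Xz\|_2^2 .
\end{equation}
The columns $\mathbf x_j$ of $X$ have unit norm. An \emph{update} of coordinate $j$ adds to $w_j$ the step
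\begin{equation}\label{eq:step}
\delta_j(w)=\arg\min_z\big\{z\nabla_jf(w)+\tfrac\beta2z^2+r_j(w_j+z)-r_j(w_j)\big\}.
\end{equation}
An update uses one partial derivative and never increases $F$. For the Lasso, $F(w)=\frac12\|\mathbf y-Xw\|_2^2+\lambda\|w\|_1$, we have $\beta=1$ and the update is exact coordinate minimization.

All runs start at $w=0$. Let $w^\star$ be a minimizer and $\Delta(w)=F(w)-F(w^\star)$. A problem has \emph{radius $R$} if
\[
\|w\|_1\le R\ \text{ whenever }F(w)\le F(0),\qquad\text{and}\qquad \Delta(0)\le\beta R^2 .
\]
For the Lasso, the first condition holds with $R=F(0)/\lambda$. It implies the second, since $\Delta(0)=\frac12\|Xw^\star\|_2^2$. Given an accuracy $\epsilon$, let $\kappa=\beta R^2/\epsilon$, and let $N$ be the number of updates until $\Delta\le\epsilon$. We assume $\kappa\ge2$ and $d\ge3$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log\kappa$.

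\section{Magnitude Schedulers}

A \emph{priority function} is an even function $c:\RR\to[1,\infty)$, nondecreasing on $[0,\infty)$, with $c(0)=1$. Its scheduler draws each coordinate as follows.
\begin{verbatim}
  schedule():  draw j with probability c(w_j) / (c(w_1) + ... + c(w_d))
  push(j):     w_j = w_j + delta_j(w)
\end{verbatim}
Only one priority changes per update, so a tree of partial sums implements \texttt{schedule()} in $O(\log d)$ time. The main examples are the powers
\[
c_{q,\tau}(z)=1+|z/\tau|^q,\qquad q\ge1,\ \tau>0 .
\]
Petuum's rule is $q=2$ with floor $\eta=\tau^2$, and uniform sampling is $c\equiv1$. We write $\cN_q(d,\kappa)$ for the worst-case cost of power $q$ under its best floor: the infimum over $\tau$ of the supremum of $\E N$ over problems of radius $R$. Implicit constants may depend on $q$.

Three quantities summarize a priority function:
\[
Z=\max_{\|w\|_1\le R}\sum_jc(w_j),\qquad
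\phi(y)=\int_0^y\frac{dz}{c(z)},\qquad
\Gamma=\frac{Z\,\phi(R)}R .
\]
Here $Z$ measures the competition for updates, and $\phi(R)$ measures how slowly a coefficient grows from $0$ to $R$. Uniform sampling has $\Gamma=d$.

\section{Principles and Theory}

We state the theorems and derive their consequences here. The theorems are proved in the appendices.

\subsection{Implicit mirror descent}

\begin{theorem}\label{thm:upper}
{\bf Convergence of magnitude scheduling:}
Let $c$ be a priority function such that $1/c$ is $L$-Lipschitz. On every problem of radius $R$,
\[
\E N\le 8\,\Gamma\kappa+8Z\big(1+L\|w^\star\|_\infty\big)\lceil\log_2\kappa\rceil .
\]
\end{theorem}

The first term is the cost of following the mirror descent flow. The second pays for taking finite steps.

\subsection{Choice of priority function}

The first term is sharp for each priority function separately, up to constant factors in the cost and the radius.

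\begin{theorem}\label{thm:lower}
{\bf The factor $\Gamma$ is necessary:}
Let $c$ be any priority function, and let $\kappa\ge16$ and $\Gamma$ be computed at radius $R$. There is a box-constrained least-squares problem of radius $3R$ with $\E N\ge\Gamma\kappa/576$. If $c=c_{q,\tau}$, there is also a Lasso problem of radius $3R$ with $\E N\ge2^{-q}\,\Gamma\kappa/64$.
\end{theorem}

\begin{corollary}\label{cor:power}
{\bf The absolute value is optimal:}
Put $\gamma_q=d^{1-1/q}$ for $q>1$, and $\gamma_1=\ln d$. For $\kappa\ge144$,
\[
\Omega(\gamma_q\kappa)\le\cN_q(d,\kappa)\le O\big(\gamma_q\kappa+d\min\{d^{1/q},\sqrt\kappa\}\log\kappa\big).
\]
Thus $\cN_q=\Theta(\gamma_q\kappa)$ once $\kappa/\log\kappa\ge d^{2/q}$. Moreover, every priority function needs $\Omega(\kappa\log d)$ expected updates on some problem of radius $R$.
\end{corollary}

\noindent{\bf Proof:} Let $A=R/\tau$. For $c_{q,\tau}$ we have $Z=d+A^q$, $L\le q/\tau$, and
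\begin{equation}\label{eq:gamma}
\Gamma=\frac{d+A^q}{A}\int_0^A\frac{dz}{1+z^q}.
\end{equation}
The upper bound is Theorem~\ref{thm:upper} with $A=\min\{d^{1/q},\sqrt\kappa\}$. For $q>1$ and any $A$, \eqref{eq:gamma} has order $(d+A^q)/(1+A)=\Omega(d^{1-1/q})$.

For an arbitrary $c$ and $0<z\le R$, placing $\min\{d,\lfloor R/z\rfloor\}$ coordinates at $z$ shows that $Z/c(z)\ge\frac12\min\{d,R/z\}$. Integration gives $\Gamma\ge\frac12(1+\ln d)$. Both lower bounds on $\Gamma$ hold at every radius, so we may apply Theorem~\ref{thm:lower} at radius $R/3$. $\square$

\subsection{Choice of floor}

For Petuum's rule, the proof above prescribes
\[
\eta=\max\{R^2/d,\ \epsilon/\beta\}.
\]
When $\kappa\le d$, this gives $O(\sqrt\kappa\log\kappa)$ passes of $d$ updates each, which is the accelerated rate up to a logarithm. The mirror descent flow suggests that a smaller floor would be faster still. In the worst case it is not.

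The obstacle is a ratchet. A positive coefficient responds sooner to a downward push from a high value than to an upward push from a low one. Alternating pushes therefore have a net effect, which can hold a coupled coefficient near zero.

\begin{theorem}\label{thm:ratchet}
{\bf Small floors trap useful coefficients:}
Let $\kappa$ exceed an absolute constant, $d\ge\kappa$, and $\kappa^{1/2}\le R/\tau\le\kappa^{3/4}$. There is a problem of radius $R$ on which $c_{2,\tau}$ has
\[
\E N\ge\frac{d\sqrt\kappa}{2\ln^{12}\kappa}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
{\bf Complexity of Petuum's rule:}
We have $\cN_2(d,\kappa)=\widetilde O(\sqrt d\,\kappa+d\sqrt\kappa)$. If $\kappa\ge d^{4/5}$ and $\kappa$ exceeds an absolute constant, then
\[
\cN_2(d,\kappa)=\widetilde\Theta\big(\sqrt d\,\kappa+d\sqrt\kappa\big).
\]
\end{corollary}

\noindent{\bf Proof:} By Corollary~\ref{cor:power} and its proof, only the lower bound for $\kappa\le d\le\kappa^{5/4}$ remains. Theorem~\ref{thm:lower} gives $\Omega(\kappa(d+A^2)/(1+A))$, where $A=R/\tau$. This is $\Omega(d\sqrt\kappa)$ if $A\le\kappa^{1/2}$. It is $\Omega(\kappa^{7/4})=\Omega(d\sqrt\kappa)$ if $A\ge\kappa^{3/4}$. Theorem~\ref{thm:ratchet} covers the remaining floors. $\square$

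\subsection{Parallel execution}

Let $\rho=\lambda_{\max}(X^\top X)$, and fix $m\in[\rho,d]$. In a parallel round, include each coordinate $j$ independently with probability
\begin{equation}\label{eq:parallel}
p_j=\frac{c(w_j)}{2\big(m+\sum_i(c(w_i)-1)\big)},
\end{equation}
and apply all the included steps at once. A round makes at most $d/(2m)$ updates in expectation. The choice $m=\rho$ corresponds to Shotgun's limit of order $d/\rho$ workers \cite{shotgun}.

\begin{theorem}\label{thm:parallel}
{\bf Parallel magnitude scheduling:}
Let $c=c_{q,\tau}$ with $R/\tau=\min\{m^{1/q},\sqrt\kappa\}$. On every problem of radius $R$, with probability at least $4/5$, the schedule \eqref{eq:parallel} reaches $\Delta\le\epsilon$ within
\[
O\big(\sqrt m\,\kappa+m\sqrt\kappa\log\kappa\big)\text{ rounds if }q=2,\qquad
O\big(\kappa\log(1+m)+m\sqrt\kappa\log\kappa\big)\text{ rounds if }q=1 .
\]
\end{theorem}

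The corresponding bound for Shotgun is $O(m\kappa)$ rounds.

\subsection{Last-step priorities}

Since the next step is unknown at scheduling time, \cite{petuum} suggests using the previous one. We read this as in \cite[Algorithm 1]{strads}, where each coordinate remembers its own most recent update. The \emph{score} $a_j$ is the square of that step, initially zero, and $j$ is drawn with probability proportional to $a_j+\eta$.

\begin{theorem}\label{thm:last}
{\bf The last step gives no worst-case gain:}
For $\kappa$ above an absolute constant, there is a Lasso problem of radius $3R$ on which the last-step rule has $\E N=\Omega(d\kappa)$, uniformly over all floors $\eta>0$.
\end{theorem}

The reason is that a repeated update has step zero, which erases the coordinate's priority. A magnitude survives repetition.

\section{Performance}

The table compares worst-case guarantees on problems of radius $R$. We report no experiments.

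\begin{center}
\begin{tabular}{lll}
\hline
Rule & Information used for selection & Updates\\
\hline
Uniform & none & $\Theta(d\kappa)$\\
Last step & previous steps & $\Omega(d\kappa)$\\
Squared magnitude & current $w$ & $O(\sqrt d\,\kappa+d\sqrt\kappa\log\kappa)$\\
Absolute magnitude & current $w$ & $O(\kappa\log d+d\sqrt\kappa\log\kappa)$\\
Greedy, for the Lasso \cite{karimireddy} & all $d$ partial derivatives & $O(\kappa)$\\
Uniform with momentum \cite{approx} & none (the update changes) & $O(d\sqrt\kappa)$\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Comparison.} At $\kappa=d^2$, the uniform, squared and absolute priorities cost $d^3$, $d^{5/2}$ and $d^2$ updates respectively, and each figure is tight up to logarithms. Our bounds do not improve on momentum. They match it up to logarithms by scheduling alone, for $\kappa\le d$ with the square and for $\kappa\le d^2$ with the absolute value. The known bounds for uniform sampling and for momentum also hold with an $\ell_2$ radius, so the comparison is most relevant to sparse problems.

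\medskip
\noindent{\bf Scope.} We have not shown that the term $d\sqrt\kappa$ is necessary when $\kappa<d^{4/5}$, when $q\ne2$, or for the Lasso itself: the example in Theorem~\ref{thm:ratchet} is piecewise quadratic with box constraints. The lower bounds concern sequential execution. Theorem~\ref{thm:parallel} controls interference by normalization, and does not cover Petuum's correlation check or pipelining, which alter the sampling probabilities.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

In all proofs we divide $F$ by $\beta$, so that $\beta=1$. Let $-D_j$ be the minimum value in \eqref{eq:step}. By \eqref{eq:smooth}, updating coordinate $j$ lowers $F$ by at least $D_j$.

\paragraph{Lemma 1} At every $w$ with $F(w)<\infty$,
\[
D_j\ge\tfrac12\delta_j^2\qquad\text{and}\qquad\sum_j(w_j-w_j^\star)\delta_j\le-\Delta(w)+\sum_jD_j .
\]
{\bf Proof:} The function minimized in \eqref{eq:step} is $1$-strongly convex, so its value at $z$ is at least $-D_j+\frac12(z-\delta_j)^2$. Taking $z=0$ gives the first claim. Taking $z=w_j^\star-w_j$ gives
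\[
(w_j^\star-w_j)\nabla_jf(w)+r_j(w_j^\star)-r_j(w_j)\ge-D_j+(w_j-w_j^\star)\delta_j .
\]
By convexity of $f$, the left sides sum to at most $-\Delta(w)$. $\square$

\paragraph{The potential}
The analysis of uniform sampling in \cite{sst} adds the objective to a squared distance. We replace that distance by the Bregman divergence of the mirror map,
\[
\Phi(w)=\sum_j\psi_j(w_j),\qquad\psi_j(y)=\int_{w_j^\star}^y\frac{z-w_j^\star}{c(z)}\,dz .
\]
We have $0\le\psi_j(y)\le|y-w_j^\star|\,|\phi(y)-\phi(w_j^\star)|$. Therefore, for every $R'\ge R$,
\begin{equation}\label{eq:phibound}
0\le\Phi(w)\le4R'\phi(R')\qquad\text{if }\|w\|_1\le R'.
\end{equation}
The derivative $\psi_j'$ is locally Lipschitz. Since $z\,(1/c)'(z)\le0$, almost everywhere
\[
\psi_j''(z)=\frac1{c(z)}+(z-w_j^\star)(1/c)'(z)\le K:=1+L\|w^\star\|_\infty .
\]
Hence, for a step of any size,
\begin{equation}\label{eq:taylor}
\psi_j(w_j+\delta_j)-\psi_j(w_j)\le\frac{(w_j-w_j^\star)\delta_j}{c(w_j)}+\frac K2\delta_j^2 .
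\end{equation}

\paragraph{One iteration}
Let $w^+$ be the next iterate, and let $p_j$ be the probability that coordinate $j$ is updated. We use only two properties of the schedule:
\begin{equation}\label{eq:two}
p_j=\nu(w)\,c(w_j),\qquad \E[\Delta(w^+)\mid w]\le\Delta(w)-\tfrac12\sum_jp_jD_j .
\end{equation}
Here they hold with $\nu(w)=1/\sum_jc(w_j)$. By \eqref{eq:taylor}, Lemma 1 and $\nu\le p_j$,
\[
\E[\Phi(w^+)\mid w]-\Phi(w)\le-\nu\Delta+\nu\sum_jD_j+K\sum_jp_jD_j\le-\nu\Delta+2K\sum_jp_jD_j .
\]
So the nonnegative function $V=\Phi+4K\Delta$ satisfies
\begin{equation}\label{eq:drift}
\E[V(w^+)\mid w]\le V(w)-\nu(w)\Delta(w).
\end{equation}

\paragraph{Halving the error}
The objective never increases, so $\|w\|_1\le R$ and $\nu\ge1/Z$ throughout. Consider the stage from the first time that $\Delta\le2b$ to the first time that $\Delta\le b$. At its start, $V\le4R\phi(R)+8Kb$. During the stage, $V$ has drift at most $-b/Z$. By optional stopping, its expected length is at most $4ZR\phi(R)/b+8ZK$.

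Since $\Delta(0)\le\kappa\epsilon$, the stages with $b=2^i\epsilon$ and $0\le i<\lceil\log_2\kappa\rceil$ cover the run. Their expected lengths sum to at most $8ZR\phi(R)/\epsilon+8ZK\lceil\log_2\kappa\rceil$, and $ZR\phi(R)/\epsilon=\Gamma\kappa$. $\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Continuous time}
Let each coordinate be updated by its own exponential clock of rate $c(w_j)$. The sequence of updates then has the law of the magnitude scheduler. If $\sigma$ is the first time that $\Delta\le\epsilon$, then
\begin{equation}\label{eq:clock}
\E N=\E\int_0^\sigma\sum_jc(w_j(t))\,dt .
\end{equation}

\paragraph{The two problems}
Set $\mu=4/\kappa\le1/4$. Choose a square matrix $X$ with unit columns such that $\mathbf x_1^\top\mathbf x_2=1-\mu$ and all other pairs are orthogonal. Let $w^\star=(R,0,b_3,\dots,b_d)$.

For the box-constrained problem, let the $b_j$ be the $d-2$ largest magnitudes in a vector that attains $Z$. Then $\sum_jb_j\le R$ and $\sum_{j\ge3}c(b_j)\ge Z/3$. Minimize $\frac12\|X(w-w^\star)\|_2^2$ subject to $w_1,w_2\in[0,R]$ and $w_j\in[0,b_j]$. This problem has radius $3R$.

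For the Lasso, take all $b_j=0$ and $\lambda=R$, and choose $\mathbf y$ with $X^\top(\mathbf y-Xw^\star)=R(1,1,0,\dots,0)^\top$. Then
\[
\Delta(w)=\tfrac12\|X(w-w^\star)\|_2^2+R(\|w\|_1-w_1-w_2),\qquad\Delta(0)=R^2/2 .
\]
If $\Delta(w)\le R^2/2$, then $(1-\mu)(w_1+w_2-R)^2\le R^2$ and $\|w\|_1\le w_1+w_2+R/2$. So this problem also has radius $3R$.

\paragraph{The dynamics}
Write $e_1=R-w_1$ and $e_2=w_2$, so that initially $e=(R,0)$. In both problems,
\[
\Delta\ge\tfrac12(e_1-e_2)^2+\mu e_1e_2 .
\]
Updating coordinate $1$ sets $e_1\leftarrow(1-\mu)e_2$. Updating coordinate $2$ sets $e_2\leftarrow(1-\mu)e_1$. Updating $j\ge3$ sets $w_j\leftarrow b_j$.

Suppose that coordinate $2$ is updated before coordinate $1$. From then on $e_2\ge(1-\mu)e_1$, so an update of coordinate $1$ multiplies $e_1$ by at least $(1-\mu)^2$. After $l$ such updates, $0\le w_1\le2\mu Rl$. As long as $l<1/(8\mu)$,
\begin{equation}\label{eq:slow}
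e_1\ge3R/4,\qquad e_2\ge R/2,\qquad\Delta\ge3\mu R^2/8>\epsilon .
\end{equation}
Counted from the first update of coordinate $2$, this phase has expected duration at least
\[
\sum_{0\le l<1/(8\mu)}\frac1{c(2\mu Rl)}\ge\frac{\phi(R/4)}{2\mu R}\ge\frac{\kappa\,\phi(R)}{32R},
\]
where the last step uses concavity of $\phi$ on $[0,\infty)$.

In the box-constrained problem, fix $j\ge3$. With probability $1/6$, the first updates of $j$, $2$ and $1$ occur in that order. Coordinate $j$ then has rate $c(b_j)$ throughout the phase. Summing over $j$ in \eqref{eq:clock} gives
\[
\E N\ge\frac16\cdot\frac Z3\cdot\frac{\kappa\,\phi(R)}{32R}=\frac{\Gamma\kappa}{576}.
\]
In the Lasso, the phase occurs with probability $1/2$. During it, the total rate is at least $d-1+c_{q,\tau}(R/2)\ge2^{-q}Z$. This gives $\E N\ge2^{-q}\Gamma\kappa/64$. $\square$

\section{Proof of Theorem \ref{thm:ratchet}}

Divide $w$ by $\tau$ and $F$ by $\tau^2$. This preserves $\beta$ and $\kappa$, and makes $c(z)=1+z^2$. The radius becomes $A=R/\tau\in[\kappa^{1/2},\kappa^{3/4}]$, and the accuracy becomes $\epsilon=A^2/\kappa$. We use the continuous time of Appendix~\ref{app:lower}. Set
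\[
\ell=\ln^2\kappa,\qquad k=\frac{\sqrt\kappa}{\ell^6},\qquad g=\frac{16A}\kappa,\qquad s=\frac1{g\ell^2},\qquad n=\lfloor k/s\rfloor .
\]
For large $\kappa$ we have $g\ell\le1$, $s\ge\kappa^{1/4}/(16\ell^2)$ and $s^2/k\ge\ell^2/256$. An event is \emph{likely} if it fails with probability $e^{-\Omega(\ell)}$. An intersection of polynomially many (in $\kappa$) likely events is likely. We show that it is likely that $\Delta>\epsilon$ throughout $[0,k]$. Then \eqref{eq:clock} gives $\E N\ge dk/2$, as required.

\paragraph{The problem}
There is a \emph{target} $v\in[0,A/4]$ and a \emph{pump} $u\in[0,A/4]$. For $1\le i\le n$, there is a \emph{timer} $y_i\in[0,200k]$ and a \emph{slack} $z_i\in[0,10]$. The other $d-2n-2$ coordinates are fixed at zero. The $r_j$ are the indicator functions of these constraints. Put
\[
\xi=u-\frac v\ell,\qquad h_i=\frac{y_i}{10k}-10-z_i,\qquad g_i=\frac1{is},
\]
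and define
\[
f=Q(\xi,h)-gv-\sum_ig_iy_i,\qquad
Q(\xi,h)=\frac14\min_{x\in\RR}\Big\{(x-\xi)^2+(x-1)^2+\sum_i(h_i-x)_+^2\Big\}.
\]
Each timer will grow abruptly at a different time and push the pump up. Its slack will then let the pump fall back. These cycles will keep the target small.

The expression defining $Q$ is jointly convex. For fixed $x$, it has a $\frac12$-Lipschitz gradient in $(\xi,h)$. So $Q$ is convex with a $\frac12$-Lipschitz gradient, which is evaluated at the minimizing $x$. The linear part of $w\mapsto(\xi,h)$ has squared norm at most $2$. Hence \eqref{eq:smooth} holds with $X=I$ and $\beta=1$.

Since $n(200k+10)\le210k^2/s=3360A/\ell^{10}\le A/2$, every feasible point has $\|w\|_1\le A$. Also $\Delta(0)\le1+A\le A^2$, so the problem has radius $A$.

The minimizing $x$ solves
\begin{equation}\label{eq:x}
2x=\xi+1+\sum_i(h_i-x)_+ .
\end{equation}
With $\omega=(x-\xi)/2$, the steps before clipping to the boxes are
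\[
\delta_u=\omega,\qquad\delta_v=g-\frac\omega\ell,\qquad\delta_{z_i}=\frac{(h_i-x)_+}2,\qquad\delta_{y_i}=g_i-\frac{(h_i-x)_+}{20k}.
\]
If $v\le1$ and $u\le11$, then adding $A/8$ to $v$ and $A/(8\ell)$ to $u$ is feasible, and lowers $F$ by $gA/8=2\epsilon$. So $\Delta>\epsilon$ at such points. From now on we clip $v$ at $1$, which changes nothing until $v$ first reaches $1$. Step 1 shows that $u\le11$, so it suffices to prove that it is likely that $v<1$ throughout $[0,k]$.

\paragraph{Step 1: Invariants}
By \eqref{eq:x} and $h_i\le10$, we have $(\xi+1)/2\le x\le\max\{10,\xi\}$. Since $u-1/\ell\le\xi\le u$, an update of the pump gives
\[
\tfrac14+\tfrac34u\le u^+\le\max\{u,(u+11)/2\}.
\]
Thus $u\in[0,11]$ always, and $u\ge1/4$ after its first update. Consequently $x\in[0,11]$, $|\omega|\le6$ and $|\delta_v|\le7/\ell$. A nonzero update of $z_i$ leaves $h_i\ge x\ge0$. So neither $u$ nor any $z_i$ is ever clipped.

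\paragraph{Step 2: The timers fire regularly}
Let $T_i$ be the first time that $y_i\ge100k$. Before $T_i$ we have $h_i<0\le x$, so $z_i=0$ and every step of $y_i$ equals $g_i$. Therefore
\[
T_i=\sum_{0\le l<100k/g_i}\frac{E_{i,l}}{1+l^2g_i^2},
\]
where the $E_{i,l}$ are independent standard exponential variables. Comparison with an integral gives $\E T_i=\frac\pi2is+O(1)$. The weights are at most $1$, and their squares sum to $O(k)$. By Bernstein's inequality, $|T_i-\frac\pi2is|>s/4$ has probability at most $2\exp(-\Omega(\min\{s^2/k,s\}))$. So it is likely that
\begin{equation}\label{eq:times}
|T_i-\tfrac\pi2is|\le s/4\qquad\text{for all }i .
\end{equation}
In that case $T_{i+1}-T_i\ge s$ and $T_i\le2k$.

After $T_i$, each unclipped step of $y_i$ is at least $g_i-1/(2k)\ge1/(2k)$, and its rate is at least $10^4k^2$. At most $200k^2+1$ updates bring it to its upper bound, where it stays. So it is likely that $y_i=200k$ from time $T_i+\frac12$ onward, for all $i$.

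\paragraph{Step 3: The pump falls back}
All rates are at least $1$. It is therefore likely that $u$ and every $z_i$ are updated in each interval $[j\ell,(j+1)\ell]\subset[0,2k]$. On this event and those of Step 2, we prove by induction that just before $T_i$,
\begin{equation}\label{eq:relax}
\max\{u-1/\ell,\,h_1,\dots,h_{i-1}\}\le b_i:=2+(i-1)/n .
\end{equation}
Before $T_1$ we have $x=(\xi+1)/2$, which keeps $u\le1+1/\ell$. This is the base case.

Assume \eqref{eq:relax} for some $i<n$, and consider the interval $[T_i+\frac12,T_{i+1})$. There $h_j\le b_i$ for every $j\ne i$, since the earlier ones can only decrease and the later ones are negative. Let $M=\max\{u-1/\ell,h_i,b_i\}\le11$. If $x>b_i$, then \eqref{eq:x} gives $2x\le M+b_i+(M-x)_+$. In all cases, therefore, $x\le M-(M-b_i)/3$.

An update of $u$ leaves $u-1/\ell\le(M+x)/2$, and an update of $z_i$ leaves $h_i\le(M+x)/2$. No other update affects $M$. So $M$ is nonincreasing, and $M-b_i$ shrinks by a factor $5/6$ whenever both coordinates have been updated. Just before $T_{i+1}$, we obtain $M-b_i\le9(5/6)^{s/(2\ell)}\le1/n$. This completes the induction. In particular, $u\le4$ at every $T_i$.

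\paragraph{Step 4: The pump is pushed often}
Generate the updates of $u$ and of each $z_i$ by thinning independent Poisson processes of rate $c(11)=122$. These processes are independent of the $T_i$. Call $i$ \emph{effective} if the processes for $u$ and $z_i$ have no point in $[T_i,T_i+1]$. Given firing times that satisfy \eqref{eq:times}, the indices are effective independently, each with probability $e^{-244}$.

On the preceding likely events, an effective $i$ has $h_i=10$ and $\xi\le4$ throughout $[T_i+\frac12,T_i+1]$. Then \eqref{eq:x} gives $x\ge(\xi+11)/3$, and hence $\omega\ge1/2$. So this interval contributes at least $1/8$ to $\int\omega^2dt$.

Divide time into windows of length $\ell s=1/(g\ell)$. By \eqref{eq:times}, each window inside $[0,k]$ contains at least $\ell/2$ of the intervals $[T_i,T_i+1]$. By the Chernoff bound, it is likely that $\int\omega^2dt\ge\alpha_0\ell$ on every such window, for an absolute constant $\alpha_0>0$. If $[t_1,t_2]\subset[0,k]$ contains exactly $J$ complete windows, then
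\begin{equation}\label{eq:diss}
g\ell(t_2-t_1)\le J+2,\qquad\int_{t_1}^{t_2}\omega^2dt\ge\alpha_0\ell J .
\end{equation}

\paragraph{Step 5: The target stays small}
Consider $Y=\ell\arctan v+\arctan u$, a combination of the two mirror coordinates. Suppose that $u,v\ge1/4$. The function $\arctan$ is concave on $[0,\infty)$ and strongly concave on $[1/4,11]$. So an update of $v$, or of $u$, changes $Y$ by at most
\[
\frac{g\ell-\omega}{c(v)},\qquad\text{respectively}\qquad\frac\omega{c(u)}-\alpha_1\omega^2,
\]
for an absolute constant $\alpha_1>0$. When these are multiplied by the rates $c(v)$ and $c(u)$, the terms linear in $\omega$ cancel.

Use $e^a\le1+a+a^2$ for $|a|\le1$, together with $g\ell\le1$ and the bounds of Step 1. For a small absolute constant $\theta>0$, the drift of $e^{\theta Y}$ divided by $e^{\theta Y}$ is at most
\[
\theta(g\ell-\alpha_1\omega^2)+O(\theta^2)(g\ell+\omega^2)\le\theta\big(2g\ell-\tfrac12\alpha_1\omega^2\big).
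\]

The target needs at least $\ell/28$ updates to reach $1/4$. Each has conditional probability at most $2/3$ of preceding the first update of $u$. So it is likely that $u$ is updated before $v$ reaches $1/4$.

Now let $t_1$ be a time, after that update, at which $v$ enters $[1/4,1]$ from below. Then $v(t_1)\le1/2$. Stopped when $v$ drops below $1/4$, the process
\[
W_t=\exp\Big(\theta\Big[Y_t-Y_{t_1}-2g\ell(t-t_1)+\frac{\alpha_1}2\int_{t_1}^t\omega^2\Big]\Big)
\]
is a nonnegative supermartingale that starts at $1$. Suppose that $v$ reaches $1$ during this excursion, by time $k$. Then $Y$ has risen by at least $\ell(\pi/4-1/2)-\pi/2\ge\ell/4$. Under \eqref{eq:diss}, the last two terms in the bracket sum to at least $-4$ for large $\kappa$. So $W$ has reached $e^{\theta(\ell/4-4)}$.

By Ville's maximal inequality, $W$ reaches this level with probability at most $e^{-\theta(\ell/4-4)}$. The expected number of excursions begun by time $k$ is at most $2k$, because $c(v)\le2$. A union bound shows that it is likely that $v<1$ throughout $[0,k]$. $\square$

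\section{Proof of Theorem \ref{thm:parallel}}

We first verify \eqref{eq:two}. Write $\Sigma=\sum_i(c(w_i)-1)$ and $\nu=1/(2(m+\Sigma))$. Since the columns have unit norm,
\[
\lambda_{\max}\Big(\sum_jp_j\mathbf x_j\mathbf x_j^\top\Big)\le\nu(\rho+\Sigma)\le\tfrac12 .
\]
As in \cite{shotgun}, independence and \eqref{eq:smooth} give
\[
\E[F(w^+)\mid w]-F(w)\le-\sum_jp_jD_j+\frac12\sum_{i\ne j}p_ip_j\delta_i\delta_j\,\mathbf x_i^\top\mathbf x_j .
\]
The last term is at most $\frac12\|\sum_jp_j\delta_j\mathbf x_j\|_2^2\le\frac14\sum_jp_j\delta_j^2\le\frac12\sum_jp_jD_j$. This proves \eqref{eq:two}, and with it \eqref{eq:drift}.

The error $\Delta$ is now a nonnegative supermartingale, so it ever exceeds $10\Delta(0)$ with probability at most $1/10$. Stop the run if this happens, or once $\Delta\le\epsilon$. Before stopping, convexity places $w^\star+(w-w^\star)/10$ in the initial sublevel set, so $\|w\|_1\le19R$. With $A=R/\tau$, this gives $1/\nu\le2(m+(19A)^q)=O(m)$. By \eqref{eq:phibound} and concavity of $\phi$, it also gives $\Phi=O(R\phi(R))$.

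The halving argument of Appendix~\ref{app:upper} now bounds the expected stopping time by
\[
O\Big(\frac{m\kappa}A\int_0^A\frac{dz}{1+z^q}+m(1+A)\log\kappa\Big).
\]
The stopping time exceeds ten times its expectation with probability at most $1/10$. Substituting $A=\min\{m^{1/q},\sqrt\kappa\}$ completes the proof. $\square$

\section{Proof of Theorem \ref{thm:last}}

Use the Lasso problem of Appendix~\ref{app:lower}. Coordinates $j\ge3$ always have score zero. Call an update of coordinate $1$ or $2$ a \emph{pair update}, and call the state \emph{cold} if $a_1=a_2=0$. From a cold state, the next pair update takes $d/2$ draws in expectation, whatever the floor.

With probability at least $1/4$, the first two pair updates both select coordinate $2$. The second has step zero, so the state is then cold. Condition on this event. The bounds \eqref{eq:slow} hold through the next $\lfloor\kappa/32\rfloor-1$ pair updates. During them, either $e_2=(1-\mu)e_1$ or $e_1=(1-\mu)e_2$. So a nonzero step of coordinate $i$ has size $\mu(2-\mu)e_i$, with $e_i\in[R/2,R]$. Positive scores therefore differ by a factor of at most $4$. A coordinate with a positive score receives the next pair update with probability at least $1/5$.

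From any of these states, consider updating coordinate $1$ until its score is zero, and then doing the same for coordinate $2$. This takes at most four pair updates, since an immediate repeat has step zero. Each of them selects a coordinate with a positive score. So each block of five pair updates passes through a cold state before its last update with conditional probability at least $5^{-4}$. Its expected cost is therefore at least $5^{-4}d/2$. There are $\Omega(\kappa)$ such blocks before $\Delta\le\epsilon$, and hence $\E N=\Omega(d\kappa)$. $\square$

\end{document}
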